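# A Short Proof of the Asymptotic Optimality of Knockoff-Based Training Data Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The detector KTD of Hu et al. (2025) compares each candidate text with $m$ knockoff copies. Their main theorem says that its power tends to 1 as $m\to\infty$, and a companion theorem says that its false discovery rate (FDR) tends to 0. We prove the first by evaluating the selection rule at one point, the smallest statistic of a training sample. We prove the second from one identity for exchangeable pairs. Neither proof needs variance estimates or the original symmetry lemma. The printed statements omit two conditions that the original proofs use: the threshold must exist, and the statistics must concentrate at their means. We retain the first, weaken the second, and show by counterexamples that neither can be dropped.

## 1 Introduction

A claim that a language model was trained on certain texts is more useful when it comes with an error guarantee. Hu et al. (2025) proposed KTD for this purpose, measuring error by the FDR (Benjamini & Hochberg, 1995). The method subtracts from each text's score the average score of $m$ knockoffs and applies the knockoff+ threshold. Its distinguishing theoretical property is asymptotic optimality: power tends to 1 (their Theorem 1) and FDR tends to 0 (their Theorem 2).

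The original argument has several stages. It first asserts that the statistics of non-training samples are symmetric, using an $m$-fold integral and the knockoff sign lemma. It then applies Chebyshev's inequality to each class of samples, compares the threshold with a deterministic cutoff, and splits power and FDR into conditional expectations. We give a direct argument in its place.

The statements need care, because **they are false if read with only their printed hypotheses**. The original proof of Theorem 1 bounds the threshold by a finite number, which presupposes that a threshold exists. Its Equations (17) and (18) also take the variance of the $j$-th statistic to be at most $\sigma_j^2/m$, with $\sigma_j$ constant. We make both conditions explicit and obtain the full conclusions under them.

This paper contributes the following:

1. A one-paragraph proof of the power theorem. It needs only first moments and allows any dependence between samples.
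2. A one-identity proof of the FDR theorem. With exact knockoffs and concentration, the FDR is in fact zero for every $m$.
3. Explicit examples showing why the hypotheses are needed and why the original symmetry lemma must be avoided.

## 2 Related Work

### 2.1 Training Data Detection with Error Control

The closest work is Hu et al. (2025), who attribute the idea of their power proof to Zhao et al. (2022, Theorem 6). The underlying intuition, that training statistics eventually dominate all negative statistics, is theirs. Our simplification lies in how that intuition is turned into a proof.

Liu et al. (2025) report experiments in which KTD exceeds its nominal FDR and propose a conformal alternative. Niu et al. (2026) obtain FDR control from calibration data and exchangeability. We know of no other proof of the two asymptotic theorems, so Table 1 compares our argument with the one printed by Hu et al.

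**Table 1: Ingredients of the proofs**

| Ingredient | Hu et al. (2025) | This paper |
|---|---|---|
| Non-training samples | Symmetry of an $m$-fold average | One swap |
| Concentration | Variance $O(1/m)$ | Convergence in mean, at any rate |
| Power | Two Chebyshev bounds, a deterministic cutoff, conditioning | One evaluation of the selection ratio |
| FDR | A three-term decomposition and further tail bounds | One identity |

### 2.2 Knockoffs

The threshold is due to Barber & Candès (2015), and model-X knockoffs to Candès et al. (2018). Our Lemma 1 is the single-coordinate case of the latter paper's swap lemma (their Lemma 3.2), which we reprove. Fan et al. (2020) establish asymptotic power one in a regression setting.

It is well known that knockoff+ at level $q$ makes either no selections or at least $1/q$. Luo et al. (2022) call this the threshold phenomenon. Gimenez & Zou (2019) point out that repeating knockoff draws breaks the symmetry between the originals and the copies. Zhang (2026) studies failures of the threshold when null signs are dependent. The identity in our FDR proof is standard in the method of exchangeable pairs (Stein, 1986; Chatterjee, 2007).

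## 3 Background

**Notation.** Write $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. The candidate texts are $\mathbf X=(X_1,\dots,X_n)$, and $\mathbf X_{-j}$ omits $X_j$. The model parameter is $\boldsymbol\theta$. All limits are taken as $m\to\infty$, with $n$ and the level $q\in(0,1)$ fixed.

**Problem Definition.** The set $[n]$ is partitioned into fixed sets $\mathcal D_{\rm train}$ and $\mathcal D_{\text{non-train}}$. Let $s=|\mathcal D_{\rm train}|$, with $s\ge1$ whenever power is discussed. A selected set $\hat{\mathcal S}$ is assessed by

$$
\mathrm{Power}=\mathbb E\left[\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm train}|}{s}\right],
\qquad
\mathrm{FDR}=\mathbb E\left[\frac{|\hat{\mathcal S}\cap\mathcal D_{\text{non-train}}|}{|\hat{\mathcal S}|\vee1}\right].
$$

## 4 Methodology

We first recall the detector and then state its asymptotic properties. The proofs are in Appendix A.

### 4.1 The KTD Procedure

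#### 4.1.1 Knockoff Generation

**Definition 1** (Candès et al., 2018). A vector $\tilde{\mathbf X}$ is a *model-X knockoff* of $\mathbf X$ if $\tilde{\mathbf X}\perp\boldsymbol\theta\mid\mathbf X$ and, for each $j$, exchanging $X_j$ with $\tilde X_j$ preserves the law of $(\mathbf X,\tilde{\mathbf X})$.

KTD uses repeated draws $\tilde{\mathbf X}^{(1)},\tilde{\mathbf X}^{(2)},\dots$ from one generator, so the law of $(\mathbf X,\tilde{\mathbf X}^{(i)},\boldsymbol\theta)$ does not depend on $i$. Probabilities can be understood in two ways.

- **Joint setting.** This is the formal model of Hu et al. The texts, parameter and knockoffs are all random, and each draw satisfies Definition 1. A non-training index $j$ is null in the usual sense: $\boldsymbol\theta\perp X_j\mid\mathbf X_{-j}$.
- **Fixed-data setting.** The texts and parameter are fixed, and the draws are i.i.d. Definition 1 is not available here. In its place we assume that the non-training statistics defined below have mean zero, which is weaker than the symmetry used by Hu et al.

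#### 4.1.2 Knockoff Statistic Calculation

For a measurable real-valued score $T$, put $Z_j=T(X_j,\boldsymbol\theta)$ and $\tilde Z_j^{(i)}=T(\tilde X_j^{(i)},\boldsymbol\theta)$. KTD takes $T(x,\boldsymbol\theta)=-\|\nabla_{\boldsymbol\theta}\log P_{\boldsymbol\theta}(x)\|_2$. Its statistic is

$$
W_j=\frac1m\sum_{i=1}^m\bigl(Z_j-\tilde Z_j^{(i)}\bigr).
$$

The differences are assumed integrable. Their common mean $\xi_j=\mathbb E[W_j]$ does not depend on $m$. The selection rule is

$$
F(t)=\frac{1+|\{k:W_k\le-t\}|}{|\{k:W_k\ge t\}|\vee1},
\qquad
\tau=\min\{t:F(t)\le q\},
\qquad
\hat{\mathcal S}=\{j:W_j\ge\tau\}.
$$

As in Barber & Candès (2015), the minimum runs over the nonzero values of $|W_k|$, and $\tau=\infty$ if none qualifies. Both theorems below also hold, with the same proofs, if $\tau$ is the infimum over all real $t>0$. Under that convention Theorem 2 requires $\tau\ne0$, as Hu et al. assume.

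### 4.2 The Asymptotic Optimality of KTD

**Assumption 1.** $\xi_j>0$ for every $j\in\mathcal D_{\rm train}$.

**Assumption 2.** $\mathbb E|W_j-\xi_j|\to0$ for every $j\in[n]$.

**Remark 1.** Our Assumption 1 is Assumption 2 of Hu et al. Our Assumption 2 follows from the variance bound in their proof, which gives $\mathbb E|W_j-\xi_j|\le\sigma_j/\sqrt m$. In the fixed-data setting it holds automatically, by the $L^1$ law of large numbers.

We need just one fact about knockoffs.

**Lemma 1.** *In the joint setting, $(Z_j,\tilde Z_j^{(1)})$ is exchangeable for every $j\in\mathcal D_{\text{non-train}}$. In particular, $\xi_j=0$.*

**Theorem 1.** *In either setting, Assumptions 1 and 2 imply*

$$
\mathrm{Power}=P(\tau<\infty)-o(1).
$$

*Thus $\mathrm{Power}\to1$ if and only if the threshold exists with probability tending to one. This is always the case when $s\ge1/q$.*

**Theorem 2.** *In the joint setting, Assumption 2 implies that $W_j=0$ almost surely for every $j\in\mathcal D_{\text{non-train}}$ and every $m$. Hence $\mathrm{FDR}=0$ for every $m$.*

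**Remark 2.** In the joint setting, the condition $s\ge1/q$ is also necessary for the power to tend to 1. By Theorem 2, at most $s$ statistics are positive, so $F(t)\ge1/s$ for all $t>0$. If $s<1/q$, nothing is selected.

**Remark 3.** Theorem 2 does not extend to the fixed-data setting (Example 3). The original FDR proof passes from $\tau>0$ to $\tau>\delta>0$ and treats $\delta$ as independent of $m$. If such a constant $\delta$ is assumed to exist, then in either setting Assumption 2 immediately gives

$$
\mathrm{FDR}\le\sum_{j\in\mathcal D_{\text{non-train}}}P(W_j\ge\delta)\to0.
$$

## 5 Examples

This section tests the hypotheses. None of it is used in the proofs.

### 5.1 Setup

All examples use the gradient score of KTD. Let $X_j=(j,B_j)$ and $\tilde X_j^{(i)}=(j,\tilde B_j^{(i)})$. For $\boldsymbol\theta\in\mathbb R^n$, take the density $P_{\boldsymbol\theta}(j,b)\propto e^{-(b-\theta_j)^2/2}$ on $[n]\times\mathbb R$. The score of $(j,b)$ is $-|b-\theta_j|$, so

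$$
W_j=\frac1m\sum_{i=1}^m|\tilde B_j^{(i)}-\theta_j|-|B_j-\theta_j|.
$$

Different indices are generated independently. Call a training sample *perfect* if $B_j$ is a bit, $\theta_j=B_j$, and every $\tilde B_j^{(i)}$ equals $1-B_j$. Its statistic is identically 1. In the joint setting we take this bit to be fair, so that Definition 1 holds.

### 5.2 Results

**Example 1: The threshold need not exist.** Take $n=s<1/q$ perfect samples. Both assumptions hold, but $F(t)\ge1/n>q$ for all $t>0$. The power is zero for every $m$.

**Example 2: Both conclusions can fail without concentration.** In the joint setting, take $r=\lceil3/q\rceil$ perfect samples, one further training sample $u$, and one non-training sample $v$. At $u$ and $v$, let the originals and all knockoffs be independent fair bits. Set $\theta_v=0$. Using an independent coin, set $\theta_u=B_u$ with probability $2/3$ and $\theta_u=1-B_u$ otherwise.

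Definition 1 holds, and so does Assumption 1, since $\xi_u=1/2-1/3>0$. At the smallest nonzero magnitude we have $F\le3/r\le q$. Thus $0<\tau<\infty$ and $\hat{\mathcal S}=\{j:W_j>0\}$. For $j\in\{u,v\}$, we have $W_j\to1/2-|B_j-\theta_j|$ almost surely. Consequently,

$$
\mathrm{Power}\to\frac{r+2/3}{r+1}<1,
\qquad
\liminf\mathrm{FDR}\ge\frac1{2(r+2)}>0.
$$

**Example 3: With fixed data, the FDR need not vanish.** Let $q\le1/2$ and take $s=\lceil1/q\rceil$ perfect samples. Add two non-training samples with $B_j=1$, $\theta_j=0$, and independent knockoffs uniform on $[0,2]$. Their statistics are independent, continuous, symmetric, and almost surely smaller than 1 in magnitude. Both assumptions hold.

Let $x>y>0$ be these two magnitudes. With probability $1/4$, the statistics are $x$ and $-y$. Since $s+1<1/q+2\le2/q$, on this event

$$
F(x)=\frac1{s+1}\le q,
\qquad
F(t)=\frac2{s+1}>q\quad(0<t\le y).
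$$

Exactly one of the $s+1$ selections is then false. Hence $\mathrm{FDR}\ge1/(4(s+1))$ for every $m$.

**Example 4: Averaging need not preserve symmetry.** In the joint setting, take $n=\lceil1/q\rceil$ non-training samples and $\boldsymbol\theta=0$. Let all originals and knockoffs be independent Bernoulli$(\varepsilon)$ variables, where $0<\varepsilon<1/2$ and $(1-\varepsilon)^n>q$.

The knockoffs are exact and the $W_j$ are independent. However, $W_j\to\varepsilon-B_j$ almost surely, and this limit is not symmetric. If all statistics are positive, all samples are selected (compare Zhang, 2026, Lemma 2). Therefore $\liminf\mathrm{FDR}\ge(1-\varepsilon)^n>q$. This refutes Lemma 1 and the finite-$m$ guarantee in Proposition 2 of Hu et al. as stated.

## 6 Conclusion

The power theorem for KTD follows by testing the selection rule at the weakest training statistic. The FDR theorem follows because an average over exact knockoffs can concentrate at zero, for a non-training sample, only if it is already zero. These two observations give asymptotic optimality under weaker conditions than those used in the original proofs.

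## 7 Limitations

We prove the theorems with their implicit conditions restored, since Examples 1 and 2 rule out a proof without them. Theorem 2 also shows that concentration is very restrictive in the joint setting: it forces a non-training text and its knockoffs to have the same score. The original variance bound has the same consequence. The vanishing FDR should therefore not be read as a practical guarantee for paraphrasers. The power argument does not rely on this degeneracy, as the fixed-data setting and Remark 4 show.

## A Appendix

### A.1 The Proof of Lemma 1

*Proof.* The two conditional independences imply that the law of $\boldsymbol\theta$ given $(\mathbf X,\tilde{\mathbf X}^{(1)})$ depends only on $\mathbf X_{-j}$. Exchanging $X_j$ and $\tilde X_j^{(1)}$ fixes $\mathbf X_{-j}$ and preserves the law of $(\mathbf X,\tilde{\mathbf X}^{(1)})$. It therefore preserves the joint law with $\boldsymbol\theta$, while exchanging $Z_j$ and $\tilde Z_j^{(1)}$. Their integrable difference thus has mean zero. ∎

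### A.2 The Proof of Theorem 1

*Proof.* Put

$$
a=\min_{j\in\mathcal D_{\rm train}}W_j,
\qquad
G=a+\min_{k\in[n]}W_k.
$$

Training means are positive and all other means are zero. By Assumption 2, $G$ therefore converges in probability to a positive constant, and $P(G\le0)\to0$. Suppose $G>0$. Then $a\ge G/2>0$ is a candidate threshold, and no statistic is at most $-a$. The numerator of $F(a)$ is thus 1, its least possible value, while raising the threshold cannot increase the denominator. Hence

$$
F(a)\le1/s
\qquad\text{and}\qquad
F(a)\le F(t)\quad\text{for all }t\ge a. \tag{1}
$$

By the second inequality, a finite $\tau$ cannot exceed $a$, so it selects every training sample. Since $\tau=\infty$ selects nothing,

$$
P(\tau<\infty)-P(G\le0)\ \le\ \mathrm{Power}\ \le\ P(\tau<\infty). \tag{2}
$$

Finally, if $s\ge1/q$, the first inequality in (1) shows that $\tau<\infty$ whenever $G>0$. ∎

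**Remark 4.** Inequality (2) holds for arbitrary statistics, and the assumptions enter only through $P(G\le0)\to0$. The proof therefore also applies when the $W_j$ converge in probability to random limits $\mu_j$, provided $\min_{j\in\mathcal D_{\rm train}}\mu_j+\min_k\mu_k>0$ almost surely.

### A.3 The Proof of Theorem 2

*Proof.* Fix a non-training index $j$, and write $Z=Z_j$ and $Z'=\tilde Z_j^{(1)}$. The pair $(Z,Z')$ is exchangeable by Lemma 1, and every $(Z,\tilde Z_j^{(i)})$ has the same law. Hence

$$
\tfrac12\,\mathbb E\bigl[(\tanh Z-\tanh Z')(Z-Z')\bigr]
=\mathbb E\bigl[(Z-Z')\tanh Z\bigr]
=\mathbb E\bigl[W_j\tanh Z\bigr]
\le\mathbb E|W_j|.
$$

The right side tends to zero by Assumption 2, because $\xi_j=0$. The left side does not depend on $m$, and its integrand is nonnegative and vanishes only when $Z=Z'$. Thus $Z=Z'$ almost surely, and the same holds for every draw. It follows that $W_j=0<\tau$ almost surely, so $j$ is not selected. ∎
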